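# Discrete-State Diffusion Models: The Minimum Width of a Clipped Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of discrete-state diffusion on $[S]^d$ often clip the score network to an interval $[1/C,C]$ and take it wide enough to represent the true score. We ask how wide the network must be for the *sampler* to be correct, whether or not the network resembles the score. For targets whose neighbouring probabilities differ by at most a fixed factor $B$, and for every $C>\sqrt B$, we show that the minimum width is
$$\Theta_B\!\left(1+\frac{d}{C^2\log C}\right).$$
The constants do not depend on the vocabulary size $S$, although representing the score can require width of order $Sd$. Above the threshold, one fixed output layer and polynomially many steps suffice for every target. Below it, an explicit target stays at KL divergence $\Omega(d)$ for any depth, weights, time horizon and number of steps.

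## 1 INTRODUCTION

Discrete-state diffusion models generate sequences by running a continuous-time Markov chain (CTMC) whose jump rates are the outputs of a neural network (Campbell et al., 2022; Lou et al., 2024). Their convergence theory bounds the error of the generated law by the error of the network as an estimate of the score (Chen and Ying, 2024; Zhang et al., 2025).

Srikanth, Gaur and Aggarwal (2025) study this estimation error for data whose score is bounded by $B$. They place two conditions on the network. Its outputs are clipped to $[1/C,C]$ with $C=3B/2$, and its width satisfies $W\ge(S-1)d$. Clipping makes the score entropy comparable to a squared loss, and the width condition serves to remove the approximation error. For narrower networks they leave that error unspecified.

Even a large approximation error would not show that a narrow network fails, because many different rates lead to the same final law. This raises the following question.

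> *How wide must a clipped network be for its sampler to generate every bounded-score distribution, and how does the answer depend on the clipping level?*

We find that width and clipping can be traded for each other, and we determine the exchange rate. Our contributions are the following.

- **The minimum width.** We prove matching bounds of order $1+d/(C^2\log C)$, uniformly in $S$, $d$ and $C>\sqrt B$. For $C<\sqrt B$ no width suffices.
- **Generation needs less width than score representation.** At $C=3B/2$, width $d$ suffices for generation and is optimal up to a factor depending only on $B$. Representing the score can require width $(S-1)\lfloor d/2\rfloor$.
- **An information inequality for clipped samplers.** The dependence that a sampler can create among coordinates is controlled by $(C^2-1)W\log(ed/W)$, however often the network is evaluated. When this quantity is $o(d)$, the sampler fits a Markov chain no better than a unigram model, to leading order.

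## 2 RELATED WORK

### 2.1 Approximation and Estimation in Discrete-state Diffusion

Cho and Wu (2026) obtain minimax rates under bounded neighbouring ratios. Kumar and Deb (2026) treat Markov random fields with range-restricted networks, and Yoon and Chakraborty (2026) treat small effective support with clipped networks. These network constructions approximate the score and so give sufficient sizes. We know of no earlier lower bound on width for the law generated by a clipped discrete sampler.

### 2.2 Width and Bottlenecks

Narrow layers limit function approximation (Park et al., 2021) and conditional distributions (Yang et al., 2018). In continuous diffusion, Zheng et al. (2025, Theorem 1) bound the training loss from below when the width is smaller than the token dimension, and Levine and Weiss (2026) study bottleneck denoisers. A bound on the loss need not transfer to the samples: Montanari and Vu (2025) construct drifts with poor score-matching loss that sample well. Our lower bound concerns the generated law directly.

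### 2.3 Sources of the Techniques

Campbell et al. (2024) use the freedom to change rates while keeping the marginals. Our choice of rates is a time-dependent version of the trap dynamics of Bouchaud (1992). Liu et al. (2025) also separate the choice of a position from the choice of a symbol, and they learn both.

Our output layer uses dyadic rectangles lifted to halfspaces in $\mathbb R^4$, as in the $\varepsilon$-net lower bounds of Pach and Tardos (2013). The random point sets behind it are binary nets (see Bilyk and Feldheim, 2017).

Low-complexity Gibbs measures are known to resemble mixtures of product measures (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019). Touchette and Lloyd (2000) bound the benefit of feedback by the information a controller gathers. Applying such a bound at each network evaluation would give a cost that grows with the number of evaluations. We avoid this by sampling the outputs at Poisson times, a variant of Maurey's empirical method (Pisier, 1981).

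**Notation.** The vector $\mathbf x^{\backslash i}\odot a$ is $\mathbf x$ with its $i$-th entry $x^i$ replaced by $a$. We write $E_if(\mathbf x)=\frac1S\sum_a f(\mathbf x^{\backslash i}\odot a)$ and $\operatorname{clip}(v)=\min\{C,\max\{1/C,v\}\}$. The uniform law on $[S]^d$ is $\pi^d$. Entropy $H$ and mutual information $I$ are in nats. The symbol $\asymp_B$ hides positive constants depending only on $B$.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Forward process

Each coordinate is resampled uniformly at rate one, so the marginals satisfy
$$\partial_\tau q_\tau=\sum_{i=1}^d(E_iq_\tau-q_\tau),\qquad q_0=p_{\rm data}.\tag{1}$$
The score is $s_\tau(\mathbf x)_{i,a}=q_\tau(\mathbf x^{\backslash i}\odot a)/q_\tau(\mathbf x)$. It equals one when $a=x^i$.

### 3.2 Sampling process

The network has output units $(i,j)\in[d]\times[J]$, where $J\in\{S-1,S\}$. A *labelling* $\sigma:[S]\times[J]\to[S]$ says which symbol each unit proposes. For every current symbol $c$, each $a\ne c$ equals $\sigma(c,j)$ for exactly one $j$. This covers indexing by destination, by cyclic shift, and by rank among the other symbols. All our results hold for every labelling.

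The sampler starts from $X_0\sim\pi^d$ and divides $[0,T]$ into $K$ equal steps. During step $k$, unit $(i,j)$ fires at rate $\hat s_k(X_{t-})_{i,j}/S$, and a firing replaces $X^i$ by $\sigma(X^i,j)$. Uniformization simulates this CTMC exactly. We denote the law of $X_T$ by $p_T$.

### 3.3 Problem Formulation

**Objective.** Under the two assumptions below, we seek the least width $W^*=W^*(S,d,B,C)$ such that, for every admissible $p_{\rm data}$ and every $\epsilon>0$, some sampler of that width has
$$D_{\rm KL}(p_{\rm data}\|p_T)\le\epsilon .$$

## 4 ASSUMPTIONS

**Assumption 1 (Bounded score).** The target belongs to the class $\mathcal P_B$ of laws satisfying $p(\mathbf x^{\backslash i}\odot a)\le B\,p(\mathbf x)$ for all $\mathbf x,i,a$.

This is Assumption 3 of Srikanth et al. (2025), with the endpoints included.

**Assumption 2 (Width $W$, clipping level $C$).** There are maps $\mathbf h_k:[S]^d\to\mathbb R^W$ and affine functions $\ell_{k,i,j}:\mathbb R^W\to\mathbb R$ such that
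$$\hat s_k(\mathbf x)_{i,j}=\operatorname{clip}\big(\ell_{k,i,j}(\mathbf h_k(\mathbf x))\big).$$

Thus $W$ is the size of the last hidden layer, and the earlier layers are unrestricted. We call the functions $\ell$ the *readout*. Requiring every hidden layer of a ReLU network to be narrow changes $W^*$ by at most two (Appendix D).

## 5 THEORETICAL RESULTS

**Theorem 1 (Minimum width).** *For each $B>1$ there are constants $c_B,c_B'>0$ such that the following hold for all $S,d\ge2$.*

*(i) Let $C>\sqrt B$ and*
$$W\ge\min\Big\{d,\ c_B'\Big(1+\frac d{C^2\log C}\Big)\Big\}.$$
*For every $p_{\rm data}\in\mathcal P_B$ and $\epsilon\in(0,1)$, some sampler has $D_{\rm KL}(p_{\rm data}\|p_T)\le\epsilon$. Its readout does not depend on the step, the target or $\epsilon$. Its number of steps is polynomial in $d$, $\log S$, $C$, $B/(C^2-B)$ and $1/\epsilon$.*

*(ii) There is a $p_{\rm data}\in\mathcal P_B$ such that every sampler with $C>\sqrt B$ and $0\le W\le c_B\,d/(C^2\log C)$ has*
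$$D_{\rm KL}(p_{\rm data}\|p_T)\ge c_Bd,\qquad {\rm TV}(p_{\rm data},p_T)\ge1-e^{-c_Bd}.$$

*(iii) If $1\le C<\sqrt B$, no finite width suffices.*

*In particular, $W^*\asymp_B 1+d/(C^2\log C)$ for all $C>\sqrt B$.*

**Corollary 1 (Generation versus score representation).** *Let $C=3B/2$. Then $W^*\le d$ and $W^*\asymp_B d$. However, there is a target in $\mathcal P_B$ whose score, at any one time $\tau\ge0$, can be represented exactly only if $W\ge(S-1)\lfloor d/2\rfloor$.*

The lower bound follows from an inequality that holds for every target. For $0\le W\le d$, put
$$\Gamma=(C^2-1)\,W\log(ed/W),$$
with $\Gamma=0$ when $W=0$.

**Theorem 2 (Information inequality).** *Consider a sampler satisfying Assumption 2, a law $\nu$ on $[S]^d$, a map $\psi:[S]\to[m]$, and $\delta\in(0,1/2]$. Let $Y=(\psi(x^i))_{i\le d}$ with $\mathbf x\sim\nu$, and let $\Lambda=\delta^{-2}\log(1/\delta)\,\Gamma$. There is a random variable $V$, jointly distributed with $Y$, such that $I(Y;V)\le\Lambda$ and*
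$$D_{\rm KL}(\nu\|p_T)\ \ge\ \sum_{i=1}^dH(Y^i\mid V)-H(Y)-\Lambda-3m\delta d.\tag{2}$$

When $\Gamma\ll d$, the sampler can therefore fit $\nu$ only if a small amount of side information makes the coordinates nearly independent. Neither $T$ nor $K$ appears. The map $\psi$ groups symbols into classes, which lets us remove all dependence on $S$.

**Corollary 2 (Markov chains).** *Fix a stationary Markov chain $(Y^i)$ on $[S]$ with positive transition probabilities, and let $p_{\rm data}$ be the law of its first $d$ symbols. For every $\eta>0$ there is $\gamma>0$, depending only on $\eta$ and the chain, such that $\Gamma\le\gamma d$ implies*
$$D_{\rm KL}(p_{\rm data}\|p_T)\ge(d-1)\,I(Y^1;Y^2)-\eta d.$$

The quantity $(d-1)I(Y^1;Y^2)$ is exactly the error of the best product distribution.

## 6 PROOF OF THEOREM 1

### 6.1 Sufficient width

We use three lemmas, proved in Appendix A. The first shows that the network only has to decide how fast to resample each coordinate. The new symbol can be uniform.

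**Lemma 1 (One rate per coordinate).** *Let $p_{\rm data}\in\mathcal P_B$ and $\alpha>0$, and define*
$$\lambda_i(t,\mathbf x)=\Big(\frac1C+\alpha\Big)\max_{a\in[S]}s_{\alpha(T-t)}(\mathbf x)_{i,a}-\alpha .$$
*Then $0\le\lambda_i-1/C\le(1/C+\alpha)(B-1)$. The CTMC with generator $\mathcal L_tf=\sum_i\lambda_i(t,\cdot)(E_if-f)$, started from $q_{\alpha T}$, has law $q_{\alpha(T-t)}$ at time $t$.*

A narrow network cannot set these $d$ rates simultaneously, but it can produce them on average. Consider a readout $\ell_{k,i,j}=\ell_i$ that depends only on $i$. We say it has *activity* $\rho\in(0,1]$ if, for every $\mathbf v\in[0,\rho]^d$, some finitely supported random $\mathbf h\in\mathbb R^W$ satisfies
$$\mathbb E\operatorname{clip}(\ell_i(\mathbf h))=\frac1C+\Big(C-\frac1C\Big)v^i\qquad\text{for all }i.$$
The identity readout has width $d$ and activity $1$.

**Lemma 2 (Narrow readout).** *For every integer $n\ge1$ there is a readout of width $4\lceil d/(n2^{n-1})\rceil$ and activity $2^{-n}$.*

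Serving a fraction $2^{-n}$ of the coordinates at a time would use about $d2^{-n}$ hidden units. Lemma 2 saves a further factor of order $n$, which gives the logarithm in Theorem 1.

**Lemma 3 (Averaging).** *Suppose a readout has activity $\rho$, and*
$$\alpha:=\frac1C\Big(\rho\,\frac{C^2-1}{B-1}-1\Big)>0 .$$
*For all $p_{\rm data}\in\mathcal P_B$, $T$ and $K$, some sampler with this readout satisfies*
$$D_{\rm KL}(p_{\rm data}\|p_T)\le(1+d\log S+dCT)\Big[de^{-\alpha T}+2dCT(1+4dCT)\sqrt{\tfrac{\log(4KdS^d)}K}\Big].$$

The right side is at most $\epsilon$ once $\alpha T$ is logarithmic, and $K$ polynomial, in $d$, $\log S$, $1+C/\alpha$ and $1/\epsilon$.

For the identity readout, $\alpha=(C^2-B)/(C(B-1))>0$, so width $d$ suffices. If $C^2-1<4(B-1)$, this width is already $O_B(d/(C^2\log C))$. Otherwise apply Lemma 2 with
$$n=\Big\lfloor\log_2\frac{C^2-1}{2(B-1)}\Big\rfloor\ge1 .$$
Then $\alpha\ge1/C$ and $n2^{n-1}\asymp_BC^2\log C$. This proves (i).

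### 6.2 Necessary width

Choose $\psi:[S]\to\{1,2\}$ whose first class has proportion $\beta=\lfloor S/2\rfloor/S\in[1/3,1/2]$. Set
$$p_{\rm data}(\mathbf x)\ \propto\ \prod_{l\le d/2}B^{\mathbf 1\{\psi(x^{2l-1})=\psi(x^{2l})\}}.$$
This law lies in $\mathcal P_B$. Under it, the pairs of classes $(\psi(x^{2l-1}),\psi(x^{2l}))$ are independent, with a common law $\mu_\beta$ that has full support and is not a product.

For a law $\mu$ on $\{1,2\}^2$, let $I(\mu)$ be the mutual information between its coordinates. By compactness,
$$\iota:=\min_{\mu,\ \beta\in[1/3,1/2]}\big[I(\mu)+D_{\rm KL}(\mu\|\mu_\beta)\big]\in(0,\log 2],$$
and $\iota$ depends only on $B$.

Let $A=\sum_{\mathbf x}\sqrt{p_{\rm data}(\mathbf x)p_T(\mathbf x)}$ and $\nu=\sqrt{p_{\rm data}\,p_T}/A$. Apply Theorem 2 to $\nu$ with $m=2$ and $\delta=\iota/54$. Using $H(Y)\le H(Y\mid V)+\Lambda$ and subadditivity of entropy over the pairs, we get
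$$D_{\rm KL}(\nu\|p_T)\ge\sum_lI(Y^{2l-1};Y^{2l}\mid V)-2\Lambda-6\delta d.$$
Conditioning on $V$ raises the expected divergence of the law of $Y$ from any fixed law by exactly $I(Y;V)$. Divergence from a product law is superadditive. Together with data processing, these facts give
$$D_{\rm KL}(\nu\|p_{\rm data})\ge\sum_l\mathbb E\,D_{\rm KL}\big({\rm Law}(Y^{2l-1},Y^{2l}\mid V)\,\|\,\mu_\beta\big)-\Lambda .$$
The two left sides add up to $-2\log A$. Since $\lfloor d/2\rfloor\ge d/3$,
$$-2\log A\ \ge\ \frac{\iota d}3-\frac{\iota d}9-3\Lambda.\tag{3}$$

Suppose $W\le cd/(C^2\log C)$, with $c$ small enough that this bound is at most $d$ for all $C>\sqrt B$. The function $w\log(e/w)$ increases on $(0,1]$, and $\frac12\log B\le\log C\le C$. Hence
$$\frac\Gamma d\le\frac c{\log C}\log\frac{eC^2\log C}c\le c\Big(3+\frac{2\log(e/c)}{\log B}\Big).$$
This tends to zero with $c$, so a choice of $c$ depending only on $B$ ensures $3\Lambda\le\iota d/9$. Then (3) gives $A\le e^{-\iota d/18}$. The inequalities $D_{\rm KL}\ge-2\log A$ and ${\rm TV}\ge1-A$ prove (ii). Since (ii) includes $W=0$, we also have $W^*\ge1$.

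### 6.3 Necessary clipping level

For any sampler, $a(t)=\mathbb P(X_t^1=1)$ satisfies $a(0)=1/S$ and
$$a'\le\frac CS(1-a)-\frac{S-1}{CS}\,a.$$
Therefore $a(T)\le C^2/(C^2+S-1)$. The target proportional to $B^{\mathbf 1\{x^1=1\}}$ lies in $\mathcal P_B$ and gives this event probability $B/(B+S-1)$. That is strictly larger when $C^2<B$, which proves (iii). ∎

## 7 CONCLUSION

For bounded-score targets, a clipped discrete diffusion sampler needs width of order $1+d/(C^2\log C)$, and this width is enough. One hidden unit per token always suffices when $C>\sqrt B$, whatever the vocabulary. Any further saving beyond a constant factor requires a wider range of rates.

These results concern expressivity. Depth is unrestricted, and the networks in the upper bound are not minimizers of the score entropy, so we give no training guarantee for them. We have not determined the sharp dependence on $B$ or treated the boundary case $C=\sqrt B$.

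## References

- Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47.
- Bilyk, D. and Feldheim, N. (2017). The two-dimensional small ball inequality and binary nets. *J. Fourier Anal. Appl.* 23.
- Bouchaud, J.-P. (1992). Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France* 2.
- Brémaud, P. (1981). *Point Processes and Queues*. Springer.
- Campbell, A. et al. (2022). A continuous time framework for discrete denoising models. *NeurIPS*.
- Campbell, A. et al. (2024). Generative flows on discrete state-spaces. *ICML*.
- Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* 299.
- Chen, H. and Ying, L. (2024). Convergence analysis of discrete diffusion model: exact implementation through uniformization. arXiv:2402.08095.
- Cho, C. and Wu, Y. (2026). Minimax optimality of score-entropy discrete diffusion. arXiv:2608.20635.
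- Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA* 28.
- Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. *COLT*.
- Kumar, S. and Deb, N. (2026). Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Levine, I. and Weiss, Y. (2026). Diffusion models, denoiser architecture and creativity. arXiv:2605.16415.
- Liu, S. et al. (2025). Think while you generate: discrete diffusion with planned denoising. *ICLR*.
- Lou, A., Meng, C. and Ermon, S. (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*.
- Montanari, A. and Vu, V. (2025). Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
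- Pach, J. and Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26.
- Park, S., Yun, C., Lee, J. and Shin, J. (2021). Minimum width for universal approximation. *ICLR*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- Srikanth, A., Gaur, M. and Aggarwal, V. (2025). Discrete state diffusion models: a sample complexity perspective. arXiv preprint; *AISTATS* 2026.
- Touchette, H. and Lloyd, S. (2000). Information-theoretic limits of control. *Phys. Rev. Lett.* 84.
- Yang, Z., Dai, Z., Salakhutdinov, R. and Cohen, W. (2018). Breaking the softmax bottleneck. *ICLR*.
- Yoon, D. and Chakraborty, S. (2026). Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655.
- Zhang, Z., Chen, Z. and Gu, Q. (2025). Convergence of score-based discrete diffusion models: a discrete-time analysis. *ICLR*.
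- Zheng, B., Ma, N., Tong, S. and Xie, S. (2025). Diffusion transformers with representation autoencoders. arXiv:2510.11690.

# Supplementary Material

## A INTERMEDIATE LEMMAS

### A.1 Proof of Lemma 1

The class $\mathcal P_B$ is convex and invariant under translations of $\mathbb Z_S^d$. Each $q_\tau$ is a mixture of translates of $p_{\rm data}$, so $q_\tau\in\mathcal P_B$. Thus $\max_as_\tau(\mathbf x)_{i,a}\in[1,B]$, which gives the range of $\lambda_i$.

The forward equation for $\mathcal L_t$ is $\partial_t\mu=\sum_i(E_i-{\rm Id})(\lambda_i\mu)$. With $\tau=\alpha(T-t)$,
$$\lambda_i(t,\mathbf x)\,q_\tau(\mathbf x)=\Big(\frac1C+\alpha\Big)\max_aq_\tau(\mathbf x^{\backslash i}\odot a)-\alpha\,q_\tau(\mathbf x).$$
The first term does not depend on $x^i$, so $E_i-{\rm Id}$ annihilates it. By (1),
$$\sum_i(E_i-{\rm Id})(\lambda_iq_\tau)=-\alpha\,\partial_\tau q_\tau=\partial_t\,q_{\alpha(T-t)}.\qquad∎$$

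### A.2 Proof of Lemma 2

Split the coordinates into groups of size $n2^{n-1}$, padding the last group. It suffices to serve one group with four hidden units. Identify its coordinates with the edges of the cube $\{0,1\}^n$. An edge $e$ in direction $l$ joins $(\mathbf a,0,\mathbf b)$ to $(\mathbf a,1,\mathbf b)$, where $\mathbf a$ has length $l-1$.

For $\xi,\zeta\in\{0,1\}^n$, consider the path from $\xi$ to $\zeta$ that corrects bits $1,\dots,n$ in order. Call $e$ *active* if this path crosses it from $0$ to $1$. Equivalently,
$$(\zeta_1,\dots,\zeta_l)=(\mathbf a,1)\quad\text{and}\quad(\xi_l,\dots,\xi_n)=(0,\mathbf b).\tag{4}$$

**Step 1 (Prescribed probabilities).** Given $\mathbf v$ with entries in $[0,2^{-n}]$, open each edge $e$ with probability $2^nv^e$. Start from an independent uniform vertex $\xi$. For $l=1,\dots,n$, cross the edge in direction $l$ at the current vertex if it is open. Let $\zeta$ be the endpoint.

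Given the open edges, each stage permutes the cube. The position before every stage is therefore uniform. Hence $e$ is active with probability $2^nv^e\cdot2^{-n}=v^e$.

**Step 2 (Four units detect the active edges).** Put
$$F=\sum_{r=1}^n\zeta_r5^{-r},\qquad G=\sum_{r=1}^n\xi_{n+1-r}5^{-r},\qquad\mathbf h=(F,F^2,G,G^2).$$
Let $F_e$ be the sum of the first $l$ terms of $F$, and $G_e$ the sum of the first $n-l+1$ terms of $G$, with the digits prescribed by (4).

If the first condition in (4) holds, then $|F-F_e|\le\frac145^{-l}$. Otherwise the first wrong digit gives $|F-F_e|\ge\frac345^{-l}$. The same holds for $G$ with $n-l+1$ in place of $l$. Consequently
$$g_e=25^l(F-F_e)^2+25^{n-l+1}(G-G_e)^2$$
is at most $1/8$ when $e$ is active and at least $9/16$ otherwise. The function $\ell_e=C(2-4g_e)$ is affine in $\mathbf h$. It clips to $C$ on active edges and to $1/C$ on the others. Step 1 now gives activity $2^{-n}$. ∎

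### A.3 Proof of Lemma 3

For this $\alpha$, the rates of Lemma 1 lie in $[1/C,\ 1/C+\rho(C-1/C)]$. So do their averages over each step. Draw the vectors $\mathbf h_k(\mathbf x)$ independently, so that $\operatorname{clip}(\ell_i(\mathbf h_k(\mathbf x)))$ has expectation equal to the average of $\lambda_i(\cdot,\mathbf x)$ over step $k$. Denote the resulting rates by $\hat\lambda_i$ and the generator by $\hat{\mathcal L}_t$.

At a grid time $t$, the integral $\int_0^t(\hat\lambda_i-\lambda_i)(t',\mathbf x)\,dt'$ is a sum of at most $K$ independent centred terms, each with range at most $CT/K$. Between grid times it changes by at most $CT/K$. Hoeffding's inequality and a union bound over the $KdS^d$ triples $(k,i,\mathbf x)$ give a realization with
$$\sup_{t,i,\mathbf x}\Big|\int_0^t(\hat\lambda_i-\lambda_i)(t',\mathbf x)\,dt'\Big|\le\eta:=2CT\sqrt{\log(4KdS^d)/K}.$$
Fix this realization.

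In the maximum absolute row-sum norm, $\mathcal E_t=\int_0^t(\hat{\mathcal L}-\mathcal L)$ has norm at most $2d\eta$, and both generators have norm at most $2dC$. Let $p_t$ be the law of the sampler, written as a row vector, and let $P_{t,T}$ be the transition matrix of $\mathcal L$. Differentiating $p_tP_{t,T}$ and integrating by parts gives
$$p_T-\pi^dP_{0,T}=\int_0^Tp_t\,\dot{\mathcal E}_tP_{t,T}\,dt=p_T\mathcal E_T-\int_0^Tp_t\big(\hat{\mathcal L}_t\mathcal E_t-\mathcal E_t\mathcal L_t\big)P_{t,T}\,dt.$$
The right side has $\ell_1$ norm at most $2d\eta(1+4dCT)$.

By Lemma 1, $q_{\alpha T}P_{0,T}=p_{\rm data}$. Also ${\rm TV}(q_{\alpha T},\pi^d)\le de^{-\alpha T}$, because the forward chain is uniform once every coordinate has been resampled. Thus
$${\rm TV}(p_{\rm data},p_T)\le de^{-\alpha T}+d\eta(1+4dCT).$$

Finally, $p_T(\mathbf x)\ge S^{-d}e^{-dCT}$, since the sampler may start at $\mathbf x$ and never move. Apply $a\log(a/b)\le(a-b)(1+\log(a/b))$ at the states where $a=p_{\rm data}(\mathbf x)$ exceeds $b=p_T(\mathbf x)$. This yields $D_{\rm KL}\le(1+d\log S+dCT)\,{\rm TV}$. ∎

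## B PROOF OF THEOREM 2

We record the network's outputs at a few random times, build a product measure from the record, and compare that measure with $p_T$ through a likelihood ratio. Set $\kappa=1-\delta$ and $N=\delta^{-2}$.

**Lemma 4.** *For $0<w\le1+1/\delta$,*
$$w^\kappa-1\ \le\ \kappa N\log\Big(1+\frac{w-1}N\Big)\ \le\ \kappa(w-1).$$

*Proof.* The second inequality is $\log(1+v)\le v$. For the first, the middle expression minus the left one vanishes at $w=1$, and its derivative has the sign of
$$g(w)=w^\delta-1-(w-1)/N.$$
The function $g$ is concave, $g(1)=0$, and $g(1+1/\delta)\ge\delta\log3-\delta>0$. Hence $g\le0$ on $(0,1]$ and $g\ge0$ on $[1,1+1/\delta]$. ∎

Adding initial steps in which all outputs equal one preserves $\pi^d$. We may therefore assume that
$$t_0:=T-C\log(1/\delta)\ge0.$$
Let $\omega$ be the trajectory, consisting of $X_0$ and all firings, and let $\mathbb P$ be its law. Write $r_{i,j}(t)\in[1/C,C]$ for the output of unit $(i,j)$ at time $t$ and state $X_{t-}$.

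**Step 1 (Random probes).** Independently of $\omega$, let $\Pi$ be a Poisson process of *probes*
$$(t,j,\theta)\in(t_0,T)\times[J]\times[1/C,C),$$
with intensity $(N/S)\,dt\,d\theta$ for each $j$. The expected number of probes is at most $N(C^2-1)\log(1/\delta)$.

The *answer* to a probe is the set $\{i:r_{i,j}(t)>\theta\}$. If $t$ lies in step $k$, the answer belongs to the family
$$\big\{\{i:\ell_{k,i,j}(\mathbf h)>\theta\}:\ \mathbf h\in\mathbb R^W\big\},\tag{5}$$
which does not depend on $\omega$.

This family shatters no $W+1$ indices. Indeed, some nontrivial combination $\sum_ic_i(\ell_{k,i,j}-\theta)$ over those indices is constant in $\mathbf h$, so the subsets $\{i:c_i>0\}$ and $\{i:c_i<0\}$ cannot both occur. By the Sauer–Shelah lemma, (5) has at most $(ed/W)^W$ members, or one member if $W=0$.

A *record* $z$ assigns to each probe a member of its family (5). The set $\mathcal Z(\Pi)$ of records satisfies
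$$\mathbb E\log|\mathcal Z(\Pi)|\le\Lambda.\tag{6}$$
Let $Z=Z(\omega,\Pi)$ be the record of the true answers.

**Step 2 (A product measure from a record).** Fix $\Pi$ and $z$. For $i\in[d]$ and $y\in[m]$, define a right-continuous function $u_i^y(t,c)$ on $[t_0,T]\times[S]$, backward in time, by three rules.

- At time $T$, set $u_i^y(T,c)=\delta+\mathbf 1\{\psi(c)=y\}$.
- Between probes, $\partial_tu_i^y=(u_i^y-\bar u_i^y)/C$, where the bar denotes the average over $c$.
- At a probe $(t,j,\theta)$ whose assigned set contains $i$, set
$$u_i^y(t-,c)=\Big(1-\frac1N\Big)u_i^y(t,c)+\frac1N\,u_i^y(t,\sigma(c,j)).$$
At the other probes, $u_i^y$ does not jump.

Each backward operation is an averaging operator that does not depend on $y$. Hence $\delta\le u_i^y\le1+\delta$ and $\sum_yu_i^y(t,c)=1+m\delta$.

Going backward, the oscillation of $u_i^y$ in $c$ does not increase at probes, and it decays at rate $1/C$ between them. At time $t_0$ it is therefore at most $\delta$. It follows that $U_i(y):=\max_cu_i^y(t_0,c)$ satisfies
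$$\sum_{y\in[m]}U_i(y)\le1+2m\delta.\tag{7}$$

**Step 3 (Change of measure).** Fix $\mathbf y\in[m]^d$ for which the event $\Omega_{\mathbf y}=\{\psi(X_T^i)=y^i\text{ for all }i\}$ has positive probability. Abbreviate $u_i=u_i^{y^i}$, and put
$$w_{i,j}(t)=\frac{u_i(t,\sigma(X^i_{t-},j))}{u_i(t,X_{t-}^i)}\in\Big[\frac\delta{1+\delta},\,1+\frac1\delta\Big].$$
Define $M^z$ by
$$\log M^z=\kappa\sum_{\substack{\text{firings }(t,i,j)\\ t>t_0}}\log w_{i,j}(t)-\int_{t_0}^T\sum_{i,j}\frac{r_{i,j}(t)}S\big(w_{i,j}(t)^\kappa-1\big)\,dt.\tag{8}$$

For fixed $\Pi$ and $z$, the processes $w_{i,j}$ are predictable and bounded. By Girsanov's theorem for point processes (Brémaud, 1981, Chapter VI), $M^z$ is the likelihood ratio for multiplying the firing rates after $t_0$ by $w_{i,j}^\kappa$. In particular $\mathbb E_{\mathbb P}M^z=1$.

The true record depends on the whole trajectory, so we use the bound $M^Z\le\sum_zM^z$. For fixed $\Pi$, Jensen's inequality gives
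$$\mathbb E_{\mathbb P}\big[\log M^Z\mid\Omega_{\mathbf y}\big]\le\log|\mathcal Z(\Pi)|-\log\mathbb P(\Omega_{\mathbf y}).\tag{9}$$

**Step 4 (Averaging over the probes).** Now fix $\omega\in\Omega_{\mathbf y}$ and take $z=Z(\omega,\Pi)$. Almost surely, no probe occurs at a firing time. For every labelling and every function $u$ on $[S]$,
$$\sum_j\big(u(\sigma(c,j))-u(c)\big)=S\,(\bar u-u(c)).$$
Following $\log u_i(t,X_t^i)$ from $t_0$ to $T$ therefore gives
$$\log\frac{u_i(T,X_T^i)}{u_i(t_0,X^i_{t_0})}=\sum_{\text{firings of }i}\log w_{i,j}-\sum_{\substack{(t,j,\theta)\in\Pi\\ \theta<r_{i,j}(t)}}\log\Big(1+\frac{w_{i,j}-1}N\Big)-\int_{t_0}^T\sum_j\frac{w_{i,j}-1}{CS}\,dt.\tag{10}$$

The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for a Poisson process with finite intensity measure $\mu$ and a bounded function $f$,
$$\mathbb E\sum_{v\in\Pi}f(v,\Pi)=\int\mathbb Ef(v,\Pi\cup\{v\})\,\mu(dv).$$
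With $\omega$ fixed, $w_{i,j}(t)$ depends only on the probes strictly after $t$, so adding a probe at time $t$ leaves it unchanged. The sum over probes in (10) thus has expectation
$$\mathbb E_\Pi\int_{t_0}^T\sum_j\frac{r_{i,j}-1/C}S\,N\log\Big(1+\frac{w_{i,j}-1}N\Big)\,dt.$$

Solve (10) for the sum over firings and substitute it into (8). Omitting the indices of $r$ and $w$, we obtain
$$\begin{aligned}\mathbb E_\Pi\log M^Z={}&\kappa\sum_i\mathbb E_\Pi\log\frac{u_i(T,X^i_T)}{u_i(t_0,X^i_{t_0})}\\&+\mathbb E_\Pi\int_{t_0}^T\sum_{i,j}\frac{r-1/C}S\Big[\kappa N\log\Big(1+\frac{w-1}N\Big)-(w^\kappa-1)\Big]dt\\&+\mathbb E_\Pi\int_{t_0}^T\sum_{i,j}\frac1{CS}\Big[\kappa(w-1)-(w^\kappa-1)\Big]dt.\end{aligned}$$
Both brackets are nonnegative by Lemma 4. On $\Omega_{\mathbf y}$ we have $u_i(T,X_T^i)\ge1$, and by definition $u_i(t_0,X_{t_0}^i)\le U_i(y^i)$.

Now average over $\omega$ given $\Omega_{\mathbf y}$, and use (9) and (6). Fubini's theorem applies because $|\log M^z|$ is at most a constant times one plus the number of firings. The result is
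$$-\log\mathbb P(\Omega_{\mathbf y})\ \ge\ \kappa\sum_i\mathbb E\big[-\log U_i(y^i)\mid\Omega_{\mathbf y}\big]-\Lambda.\tag{11}$$

**Step 5 (Averaging over the target).** Draw $Y$ as in the theorem. Then draw $\omega$ from $\mathbb P(\cdot\mid\Omega_Y)$, which is well defined because $p_T$ has full support. Draw $\Pi$ independently and set $V=(\Pi,Z)$. By (6),
$$I(Y;V)=I(Y;Z\mid\Pi)\le\mathbb E\log|\mathcal Z(\Pi)|\le\Lambda.$$

Each $U_i$ is a function of $V$, so (7) and Gibbs' inequality give
$$\mathbb E[-\log U_i(Y^i)]\ge H(Y^i\mid V)-2m\delta.$$
By data processing and (11),
$$\begin{aligned}D_{\rm KL}(\nu\|p_T)&\ge\mathbb E[-\log\mathbb P(\Omega_Y)]-H(Y)\\&\ge(1-\delta)\sum_i\big(H(Y^i\mid V)-2m\delta\big)-H(Y)-\Lambda.\end{aligned}$$
Since $H(Y^i\mid V)\le\log m\le m$, this implies (2). ∎

## C PROOFS OF THE COROLLARIES

### C.1 Proof of Corollary 1

The statements about $W^*$ follow from Theorem 1. For the last statement, take
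$$p_{\rm data}(\mathbf x)\propto\prod_{l\le d/2}B^{\mathbf 1\{x^{2l-1}=x^{2l}\}}.$$
Then $q_\tau$ has the same form, with $B$ replaced by some $B_\tau\in(1,B]$.

Hold all odd coordinates at the symbol $1$. The scores $(s_\tau(\mathbf x)_{2l-1,a})_{a\ne1}$ equal $\mathbf 1/B_\tau$ if $x^{2l}=1$, and $\mathbf 1+(B_\tau-1)e_b$ if $x^{2l}=b\ne1$. Here $\mathbf 1$ is the all-ones vector and $e_b$ is a standard basis vector. These $S$ vectors affinely span $\mathbb R^{S-1}$.

The even coordinates vary independently, so the required outputs span an affine space of dimension at least $(S-1)\lfloor d/2\rfloor$. They lie strictly inside $(1/C,C)$, where clipping has no effect. They must therefore lie in an affine image of $\mathbb R^W$. ∎

### C.2 Proof of Corollary 2

Apply Theorem 2 with $\nu=p_{\rm data}$ and $\psi$ the identity. Fix an integer $g\ge1$. For each residue class $R\subseteq[d]$ modulo $g$, the subsequence $Y^R$ is a Markov chain, so
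$$\sum_{i\in R}I(Y^i;V)\le I(Y^R;V)+\sum_{i\in R}H(Y^i)-H(Y^R)\le\Lambda+|R|\,I(Y^1;Y^{1+g}).$$
Also $\sum_iH(Y^i)-H(Y)=(d-1)I(Y^1;Y^2)$. Summing over the classes and using (2),
$$D_{\rm KL}(p_{\rm data}\|p_T)\ge(d-1)I(Y^1;Y^2)-d\,I(Y^1;Y^{1+g})-3S\delta d-(g+1)\Lambda.$$
Positive transition probabilities imply $I(Y^1;Y^{1+g})\to0$ as $g\to\infty$. Choose $g$, then $\delta$, then $\gamma$, so that each of the three subtracted terms is at most $\eta d/3$. ∎

## D SCOPE OF THE WIDTH ASSUMPTION

**Narrow hidden layers throughout.** An affine map encodes $(k,\mathbf x)$ injectively as a nonnegative integer $n$. On this finite set, any $\mathbb R^W$-valued function can be written as a finite sum $\mathbf c+\sum_{r\ge0}\mathbf c_r\,{\rm ReLU}(n-r)$. A ReLU network can add one term per layer. It needs one unit for $n$, one for the next term, and $W$ for the partial sums, shifted to remain positive. Hidden width $W+2$ therefore realizes any maps $\mathbf h_k$. This is the usual register construction (Kidger and Lyons, 2020).

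**Memory.** Appendix B uses only that the hidden vector is a predictable process. The lower bound therefore also holds when that vector depends on the whole past, or is computed once per step and then frozen.

**Log-score outputs.** Exponentiating before clipping replaces $\theta$ by $\log\theta$ in (5). Theorem 2 is unchanged.

**Skip connections.** Suppose the readout for coordinate $i$ may also depend on the current symbol $x^i$. Let each probe report the pairs $(i,c)\in[d]\times[S]$ whose readout exceeds $\theta$, and in Step 2 update only the reported entries $c$. The proof then holds with $\Gamma=(C^2-1)W\log(eSd/W)$. The necessary width becomes $\Omega_B\big(d/(C^2\log(SC))\big)$, which still matches Theorem 1(i) for every fixed $S$.
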